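# Distributed online convex optimization with jointly strongly convex costs over jointly connected digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how little curvature a network of agents needs in order to achieve logarithmic regret against adversarial convex costs on a possibly unbounded domain. We show that it suffices for the costs to be strongly convex after averaging over all agents and over a window of rounds, and only on an arbitrarily small ball around the comparator. The modulus, the radius, the window, the comparator and the horizon are all unknown to the agents. In the proposed dynamics, each agent runs its own adaptive learner, and the learners are coupled by Laplacian averaging and by integral feedback on the direction of their disagreement. The same dynamics has square-root agent regret for all convex costs with bounded subgradients, with no condition on their minimizers. A lower bound shows that, when averaging is replaced by flooding and the window is no longer than the flooding time, the dynamics attains the minimax agent regret over jointly connected digraphs up to a universal constant.**

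***Index Terms*—distributed optimization; online optimization; local strong convexity; minimax regret; jointly connected digraphs.**

## I. Introduction

Agents that learn from separate data streams cooperate because no single stream determines the quantity they want to estimate. Consider $N$ agents facing the objective

$$\sum_{t=1}^T\sum_{i=1}^N f_t^i(x),$$

where agent $i$ learns about the convex cost $f_t^i$ only after its decision in round $t$. Mateos-Núñez and Cortés [1] allow the communication graph to be disconnected in every round, provided that its unions over time are strongly connected. Their logarithmic regret bound is much less flexible about curvature. Every cost of every agent must be strongly convex, with a known modulus, wherever the estimates might travel.

As an example, suppose that each agent fits a logistic model to one observation per round. Each local cost is then curved in one direction only and has no minimizer. Curvature in all directions appears only after pooling observations over agents and rounds, and it decays far from the origin. We show that such joint and local curvature is enough.

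*Literature review:* Agent regret on fixed graphs is analyzed in [2], [3]. For $B$-jointly connected weight-balanced digraphs, [1] gives a bound of order $N^{7/2}B\log T$, and a square-root bound when the local minimizers are uniformly bounded and the costs satisfy an angle condition called centrality. On a fixed undirected graph with spectral gap $\rho$, the work [4] obtains $O(N\rho^{-1/2}\log N\log T)$ and $O(N\rho^{-1/4}\sqrt{T\log N})$, with lower bounds that match up to logarithms of $N$. Its domain is bounded, and its first bound requires each local cost to be strongly convex on the whole domain with a known modulus. Later works treat compressed messages [5] and exp-concave costs [6]; see also the monograph [7].

For a single agent, universal algorithms adapt to an unknown modulus [8]–[11]. Their logarithmic guarantees against an adversary concern bounded domains and costs that are curved throughout the domain in each round. If the curvature is confined to a ball of radius $r$ in a domain of radius $U$, the second-order bound of [9] yields the product $(U/r)^2\log T$. Unbounded domains are handled by comparator-adaptive algorithms [10], [12], which have been extended to movement costs [13], [14] and to networks [15]. Pooling curvature over agents and rounds resembles the cooperative excitation conditions of adaptive filtering [16]. We know of no published logarithmic regret bound under the hypothesis used here.

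*Statement of contributions:* We improve both main theorems of [1] with a single dynamics. Its agent regret is logarithmic whenever the average cost over $N$ agents and $W$ rounds is $p$-strongly convex near the comparator. The leading term is $O(N(\tau+W)H^2p^{-1}\log T)$, where $H$ bounds the subgradients and $\tau$ is the latency of the averaging protocol. The locality of the curvature costs only an additive term independent of $T$. The square-root bound needs neither centrality nor the existence of minimizers.

With the two-vector messages of [1], the network factor drops from $N^{7/2}B$ to $N^3B$. With flooding it drops to $N^2B$, and we prove a matching lower bound. On fixed graphs we obtain the rates of [4] under our weaker hypotheses. The analysis rests on a reduction that transfers the curvature of the network cost to independent local learners, and on a learner whose regret bound retains a negative multiple of its own path length. Unlike in [1], the agents need upper bounds on $H$ and $\tau$. Our universal constants are large, and we have not optimized them.

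## II. Preliminaries

This section fixes notation and collects the elementary facts used later.

*Linear algebra:* We write $\|\cdot\|$ for the Euclidean norm, $\bar{\mathcal B}(x,r)$ for a closed ball, and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. We let $\operatorname{sgn}(x)=x/\|x\|$ and $\operatorname{sgn}(0)=0$. The mean of vectors $a^1,\dots,a^N$ is $\bar a$. The letters $C,C_0,c$ denote positive universal constants.

*Convex functions:* Throughout, $\mathcal X\subseteq\mathbb R^d$ is a closed convex set containing $0$. A function $f$ is $p$-strongly convex on a convex set if $f-\frac p2\|\cdot\|^2$ is convex there. The Huber function $\phi_R(s)$ equals $s^2/2$ for $0\le s\le R$ and $Rs-R^2/2$ for $s>R$.

Let $f:\mathbb R^d\to\mathbb R$ be convex with subgradients bounded by $H$ on $\mathcal X$. Given $u\in\mathcal X$, the midpoint gap

$$J_f(x):=f(x)+f(u)-2f\big(\tfrac{x+u}2\big)$$

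is linear in $f$, nonnegative, and $2H$-Lipschitz on $\mathcal X$. For $g\in\partial f(x)$, the subgradient inequality evaluated at the midpoint gives

$$f(x)-f(u)\le g^\top(x-u)-J_f(x).\tag{1}$$

Along a ray from $u$, the gap has the form $\varphi(s)+\varphi(0)-2\varphi(s/2)$ with $\varphi$ convex, so it is nondecreasing. Hence, if $f$ is $p$-strongly convex on $\mathcal X\cap\bar{\mathcal B}(u,r)$, then

$$J_f(x)\ge\tfrac p4\min\{\|x-u\|,r\}^2\quad\text{for all }x\in\mathcal X.\tag{2}$$

*Sequences:* Fix $A:=5\cdot10^4$, and let $b_k:=\sqrt{A^2+k}$ and $\Omega(n):=\sum_{k=1}^n b_k^{-1}$. Comparison with integrals gives, for integers $n\ge0$,

$$\Omega(n)\le2\sqrt n,\qquad\sum_{k>n}b_k^{-3}\le2/b_n.\tag{3}$$

For a finite nonnegative sequence $(a_k)$ with decreasing rearrangement $(a_k^*)$, we use the Lorentz norm

$$\|a\|_\Omega:=\sum_k\frac{a_k^*}{b_k}=\int_0^\infty\Omega\big(\#\{k:a_k\ge s\}\big)\,ds.\tag{4}$$

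It is the maximum of $\sum_ka_k/b_k$ over all orderings of the sequence. It is therefore monotone, subadditive, and at most $A^{-1}\sum_ka_k$.

*Graph theory:* Digraphs $\{\mathcal G_t\}_{t\ge1}$ on $\{1,\dots,N\}$ are $B$-jointly connected if their union over each *period* $\{kB,\dots,(k+1)B-1\}$, $k\ge1$, is strongly connected. Any $(n+1)B$ consecutive rounds contain $n$ periods. As in [1], the digraphs are weight-balanced, with Laplacians $\mathsf L_t$. We fix $\sigma>0$ such that each $P_t:=I-\sigma\mathsf L_t$ is doubly stochastic, with diagonal entries and edge entries at least $\tilde\delta\in(0,1)$. The choice in [1, (25)] with $E=[1]$ has this property.

## III. Problem statement

In round $t$, agent $i$ selects $x_t^i\in\mathcal X$, observes one subgradient $g_t^i\in\partial f_t^i(x_t^i)$, and communicates once over $\mathcal G_t$. We assume throughout that the costs are convex on $\mathbb R^d$ and that their subgradients at points of $\mathcal X$ have norm at most $H$. They may be chosen adaptively. With $f_t:=\sum_if_t^i$, the regret of agent $j$ against $u\in\mathcal X$ is

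$$\mathcal R^j_T(u):=\sum_{t=1}^T\big(f_t(x_t^j)-f_t(u)\big).$$

The setting of [1] is $\mathcal X=\mathbb R^d$.

**Definition III.1. (Joint strong convexity):** The costs are $(p,r,W)$-jointly strongly convex at $u$ if, for every integer $m\ge1$ with $mW\le T$, the function

$$\frac1{NW}\sum_{t=(m-1)W+1}^{mW}\ \sum_{i=1}^Nf_t^i$$

is $p$-strongly convex on $\mathcal X\cap\bar{\mathcal B}(u,r)$.

**Remark III.2. (Need for a local hypothesis and for a new dynamics):** A function with $H$-bounded subgradients can be $p$-strongly convex on a ball of radius $R$ only if $pR\le H$, as one sees by comparing subgradients at antipodal points. By [1, (44), (52)], the ball in [1, Th. VI.1] has radius greater than $2H/p$. Read literally, the hypothesis of that theorem cannot be met. Its proof does give the stated bound when the costs are strongly convex on a convex set containing the comparator and the whole trajectory.

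Under Definition III.1, the dynamics of [1] can fail. Take $d=1$ and $T=2m$. Let $f_t^i(x)=\phi_1(|x|)-2x$ for $t\le m$ and $f_t^i(x)=\phi_1(|x|)+2x$ for $t>m$. These costs are $(1,1,1)$-jointly strongly convex at the hindsight minimizer $0$. From the zero initial state the agents never disagree, so they perform gradient descent with rate $1/t$. The estimates increase to $X:=x_{m+1}\ge\log m$ and then remain above $X-3$. Each local cost is at least $-2X$ in the first half and at least $3(X-3)-\frac12$ in the second. The regret is thus at least $Nm(\log m-10)$. •

## IV. Dynamics for distributed online optimization

The dynamics consists of a protocol for tracking averages, a learner at each agent, and a feedback law that couples them.

A *tracker* takes signals $a_t^i\in\mathbb R^d$, with $a_1^i=0$ and $a_t^i$ known to agent $i$ at the start of round $t$. It gives each agent $j$ an estimate $\hat a_t^j$ of $\bar a_t$ at that time. It has *latency* $\tau\in\mathbb Z_{\ge1}$ if there are $\kappa_m\ge0$ with $\sum_{m\ge0}\kappa_m\le\tau$ such that, for all signals and all $j,t$,

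$$\|\hat a_t^j-\bar a_t\|\le\sum_{s=2}^t\kappa_{t-s}\,\frac1N\sum_{i=1}^N\|a_s^i-a_{s-1}^i\|.\tag{5}$$

Our main example is dynamic average consensus [17],

$$\hat a_{t+1}^j=\sum_{i=1}^N(P_t)_{ji}\hat a_t^i+a_{t+1}^j-a_t^j,\qquad\hat a_1^j=0.\tag{6}$$

The *learner* has one arbitrary parameter $\epsilon>0$. Let $R_l:=2^l\epsilon$. Partition $\mathbb R^d$ into *shells*: shell $0$ is $\bar{\mathcal B}(0,\epsilon)$, and shell $l\ge1$ is $\{y:R_{l-1}<\|y\|\le R_l\}$. Starting from $\theta_1=c_1=0$ and $q_1=A^2\epsilon$, the learner computes in step $k$

$$w_k=A+b_k-\frac{\|\theta_k\|^2}{b_k},\quad\xi_k=\frac{2q_k}{b_kw_k^2}\theta_k,\quad z_k=c_k+\xi_k,\quad y_k=\Pi_{\mathcal X}(z_k),\tag{7}$$

and proposes $y_k$. Let $\nu_k$ be the number of steps $s\le k$ with $y_s$ in the same shell as $y_k$, and let $\lambda_k:=A/b_{\nu_k}\le1$. On receiving an input $\zeta_k$, the learner updates

$$\begin{gathered}h_k=\tfrac15\big(\zeta_k+\lambda_k\operatorname{sgn}(y_k)+3\operatorname{sgn}(z_k-y_k)\big),\\ \theta_{k+1}=\Pi_{\bar{\mathcal B}(0,b_k)}(\theta_k-h_k),\quad c_{k+1}=c_k+\frac{\xi_k}{b_k^2},\quad q_{k+1}=q_k+\|\xi_k\|.\end{gathered}\tag{8}$$

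Each agent $i$ advances its own learner once every $\tau$ rounds, so its proposal in round $t$ is $Y_t^i:=y^i_{\lceil t/\tau\rceil}$. The network tracks $Y$ and a second signal $S$, and agent $i$ sets

$$x_t^i=\Pi_{\mathcal X}(\hat Y_t^i),\qquad v_t^i=H\operatorname{sgn}(Y_t^i-x_t^i),\qquad S_{t+1}^i=\sum_{s\le t}(g_s^i-v_s^i).\tag{9}$$

At the end of round $k\tau$, it gives its learner the input

$$\zeta_k^i=\frac{Z_k^i-Z_{k-1}^i}{7H\tau},\qquad Z_k^i:=\hat S_{k\tau+1}^i+\sum_{t\le k\tau}v_t^i,\qquad Z_0^i:=0.\tag{10}$$

The integral of $v^i$ pulls each proposal toward the network's decision. Subtracting $v^i$ inside $S$ removes the bias that this pull would otherwise create. With the tracker (6), the agents are anonymous and each message contains two vectors.

**Remark IV.1. (Origin of the ingredients):** Updating once per block of rounds follows [4], and signs of disagreements are used for static problems in [18]. Centering a learner at the average of its past points, and the treatment of $\mathcal X$, are adapted from [10], which attributes the centering idea to Cutkosky and Boahen. The offset $\xi_k$ is the gradient of a potential, here $q_k/w_k$, in the manner of [12]. Adding a penalty to cancel terms that grow with the iterates appears in [19], and reducing delays to movement costs appears in [14]. •

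For a comparator $u\in\mathcal X$, we write from now on

$$U:=\max\{\epsilon,\|u\|\},\qquad\Lambda:=\log_2(2U/\epsilon)\ge1.$$

Informally, and up to terms independent of $T$, the dynamics (7)–(10) has the following guarantees.

*Logarithmic agent regret:* under $(p,r,W)$-joint strong convexity at $u$, the regret is $O(N(\tau+W)H^2p^{-1}\log T)$.

*Square-root agent regret:* in all cases, the regret is $O(NHU\sqrt{\Lambda\tau T})$.

## V. Regret analysis

We first bound the agent regret by quantities attached to the individual learners. We then bound the latency of the trackers and, finally, analyze the learner.

### A. Bounds on agent regret in terms of the local learners

Let $K:=\lceil T/\tau\rceil$ and $J_t:=J_{f_t/N}$, and let $M^i:=\sum_{k=1}^K\|y_{k+1}^i-y_k^i\|$ be the path length of learner $i$. The next result uses no property of the learners other than $y_1^i=0$ and $y_k^i\in\mathcal X$. It credits every learner with the curvature of the *network* cost at its *own* proposal.

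**Proposition V.1. (Reduction to independent learners):** Under (9)–(10) with a tracker of latency $\tau$, the inputs satisfy $\|\zeta_k^i\|\le1$. Moreover, for every $j$ and $u\in\mathcal X$,

$$\mathcal R_T^j(u)\le\sum_{i=1}^N\Big[H\tau\Big(7\sum_{k=1}^K\zeta_k^{i\top}(y_k^i-u)+11M^i+2\|u\|\Big)-\frac12\sum_{t=1}^TJ_t(Y_t^i)\Big].$$

Here the costs in rounds $T+1,\dots,K\tau$ are taken to be zero, which does not affect the regret.

*Proof:* Let $\Delta_t:=\max_i\|x_t^i-\bar Y_t\|$. Since $\bar Y_t\in\mathcal X$ and projections are nonexpansive, (5) gives

$$N\sum_{t\le K\tau}\Delta_t\le\tau\sum_iM^i.\tag{11}$$

We have $f_t^i(x_t^j)\le f_t^i(x_t^i)+2H\Delta_t$. Apply (1) to $f_t^i$ at $x_t^i$, replace $x_t^i$ by $\bar Y_t$ on the right at a cost of $3H\Delta_t$, and average over $i$. This yields

$$\tfrac1N\big(f_t(x_t^j)-f_t(u)\big)\le\bar g_t^\top(\bar Y_t-u)-J_t(\bar Y_t)+5H\Delta_t.$$

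Define $\gamma_t^i:=\bar g_t-\bar v_t+v_t^i$. Then

$$\sum_i\gamma_t^{i\top}(Y_t^i-u)=N\bar g_t^\top(\bar Y_t-u)+\sum_iv_t^{i\top}(Y_t^i-\bar Y_t).$$

By (9), $v_t^{i\top}(Y_t^i-\bar Y_t)\ge H\|Y_t^i-\bar Y_t\|-2H\Delta_t$. Because $J_t$ is nonnegative and $2H$-Lipschitz, we also have $J_t(\bar Y_t)+H\|Y_t^i-\bar Y_t\|\ge\frac12J_t(Y_t^i)$. Therefore

$$f_t(x_t^j)-f_t(u)\le\sum_i\Big[\gamma_t^{i\top}(Y_t^i-u)-\tfrac12J_t(Y_t^i)\Big]+7NH\Delta_t.\tag{12}$$

Next, let $e_k^i:=\sum_{t\le k\tau}\gamma_t^i-Z_k^i=\bar S_{k\tau+1}-\hat S_{k\tau+1}^i$. Then $e_0^i=0$, and $\|e_k^i\|\le2H\tau$ by (5). The sum of $\gamma_t^i$ over the $k$th block of $\tau$ rounds equals $7H\tau\zeta_k^i+e_k^i-e_{k-1}^i$ and has norm at most $3H\tau$. Hence $\|\zeta_k^i\|\le1$. Summing by parts and using $\|y_{K+1}^i\|\le M^i$,

$$\sum_{k=1}^K(e_k^i-e_{k-1}^i)^\top(y_k^i-u)=e_K^{i\top}(y_{K+1}^i-u)+\sum_{k=1}^Ke_k^{i\top}(y_k^i-y_{k+1}^i)\le2H\tau(\|u\|+2M^i).$$

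Sum (12) over $t\le K\tau$ and insert this bound and (11). ∎

Under Definition III.1, the gaps $J_t(Y_t^i)$ may all vanish, because the proposal can move within a window. The following result shows that any curvature lost in this way reappears as path length.

**Lemma V.2. (Curvature or movement):** Let the costs be $(p,r,W)$-jointly strongly convex at $u$, and let $T':=W\lfloor T/W\rfloor$. Then, for each $i$,

$$\sum_{t=1}^TJ_t(Y_t^i)+2HWM^i\ge\frac p4\sum_{t=1}^{T'}\min\{\|Y_t^i-u\|,r\}^2.$$

*Proof:* Let $I$ be one of the windows in Definition III.1, and let $M_I$ be the path length of $Y^i$ within $I$. For $s\in I$, the Lipschitz property of $J_t$ and (2) give

$$\sum_{t\in I}J_t(Y_t^i)+2HWM_I\ge\sum_{t\in I}J_t(Y_s^i)\ge\frac{Wp}4\min\{\|Y_s^i-u\|,r\}^2.$$

Average over $s\in I$, sum over the windows, and use $J_t\ge0$ for $t>T'$. ∎

### B. Bounds on the latency

Property (5) requires entrywise control of the products of the matrices $P_t$. We obtain it by combining the variance argument of [20] with a Nash-type inequality [21].

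**Proposition V.3. (Latency of three trackers):**

(i) The tracker (6) has latency $\lceil34N^2B/\tilde\delta\rceil$.

(ii) If the agents have identifiers and know $N$, there is a tracker of latency $NB$ whose messages contain $N$ time-stamped vectors. Weight balance is not needed.

(iii) Suppose the graph is fixed and undirected, with a symmetric, positive semidefinite, doubly stochastic matrix $P$ of spectral gap at least $\rho\in(0,1)$. Then there is a tracker of latency $8\lceil\rho^{-1/2}\log_2(4N)\rceil$ that multiplies by $P$ once per round.

*Proof:* (i) For a probability vector $v$, let $V(v):=\|v-\frac1N\mathbb 1\|^2$. Double stochasticity gives

$$V(v)-V(P_tv)=\sum_{i,j}(P_t)_{ij}\big(v_j-(P_tv)_i\big)^2\ge\frac{\tilde\delta}2\sum_i\operatorname{osc}_i(v)^2,$$

where $\operatorname{osc}_i(v)$ is the length of the interval spanned by $\{v_j:(P_t)_{ij}>0\}$.

Sort the entries of $v$ at the start of a period. Let $G$ be the sum of the squared gaps between consecutive entries. Each gap splits the agents into two groups, whose values stay on opposite sides of the gap until an edge first joins the groups. This happens within the period, and in that round the interval of some row contains the gap. Since the gaps have disjoint interiors, $V$ decreases over the period by at least $\tilde\delta G/2$.

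By the Cauchy–Schwarz inequality, $V\le N^2G$. For a second bound, suppose $V>0$ and let $\alpha:=\max_iv_i-1/N\ge V$. At most $2/\alpha$ entries exceed $1/N+\alpha/2$, and the gaps immediately below these entries add up to at least $\alpha/2$. Hence $G\ge\alpha^3/8\ge V^3/8$.

Each period thus increases $V^{-2}$ by at least $\tilde\delta/8$ and multiplies $V$ by at most $1-\tilde\delta/(2N^2)$. After $2n$ periods, with $n\ge1$,

$$V\le\beta_n:=\sqrt{8/(n\tilde\delta)}\;e^{-n\tilde\delta/(2N^2)}.$$

The same holds for the transposed matrices applied in reverse order.

A product $\Phi$ of $m\ge(4n+1)B$ consecutive matrices factors as $\Phi_2\Phi_1$, with each factor covering $2n$ periods. The number $\Phi_{ji}-1/N$ is the inner product of the centered $j$th row of $\Phi_2$ and the centered $i$th column of $\Phi_1$, so $|\Phi_{ji}-1/N|\le\beta_n$. Unrolling (6) now gives (5) with $\kappa_m=N$ for $m<5B$, and $\kappa_m=N\beta_n$ for $(4n+1)B\le m<(4n+5)B$. Comparison with an integral gives $\sum_{n\ge1}\beta_n\le4\sqrt\pi N/\tilde\delta$, and so $\sum_m\kappa_m\le34N^2B/\tilde\delta$.

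(ii) Each agent forwards the latest value it knows of every signal, initially zero, and outputs the mean of these values. In every period, a value or a more recent one reaches a new agent, until all agents have it. No stored value is therefore more than $NB$ rounds old. This gives (5) with $\kappa_m=1$ for $m<NB$ and $\kappa_m=0$ otherwise.

(iii) We use accelerated gossip, as in [4]. Let $n=\lceil\rho^{-1/2}\log_2(4N)\rceil$ and $Q=T_n(P/(1-\rho))/T_n(1/(1-\rho))$, where $T_n$ is the Chebyshev polynomial. In the spectral norm,

$$\|Q-\tfrac1N\mathbb 1\mathbb 1^\top\|\le2(1+\sqrt{2\rho})^{-n}\le1/(2N).$$

Every $n$ rounds, the agents add the new increments of their signals to a copy of their estimates. They apply $Q$ to this copy during the next $n$ rounds and then adopt the result. An increment of age $m$ has been multiplied by $Q$ at least $m/n-2$ times. Its coefficient in (5) is $1$ before the first multiplication, and at most $2^{-l}$ after $l$ multiplications. Thus $\kappa_m=2^{2-m/n}$ is admissible, and $\sum_m\kappa_m\le8n$. ∎

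### C. Bounds on the regret and the path length of the learner

Here we consider one learner with arbitrary inputs $\|\zeta_k\|\le1$, so that $\|h_k\|\le1$. Sums and sequences run over $k\le K$. Define

$$\eta_k:=q_k/w_k^3,\qquad E:=\sum_k\eta_k,\qquad D:=\big\|(\|z_k-u\|)_k\big\|_\Omega.$$

The number $\eta_k$ acts as a learning rate. Since $\|\theta_k\|\le b_k$,

$$A\le w_k\le2b_k,\qquad\|\xi_k\|\le2w_k\eta_k\le4b_k\eta_k.\tag{13}$$

Moreover, (8) gives $b_k^2c_{k+1}=b_{k-1}^2c_k+z_k$, and therefore

$$c_{k+1}-u=b_k^{-2}\Big(\sum_{s\le k}(z_s-u)-A^2u\Big).\tag{14}$$

**Lemma V.4. (Bound on the sum of the learning rates):** $E\le65D+31AU$.

*Proof:* Let $X:=\|(\|\xi_k\|)_k\|_\Omega$. If $\|\theta_k\|\le b_k/2$, then $w_k\ge3b_k/4$. By (3) and $q_k=A^2\epsilon+\sum_{s<k}\|\xi_s\|$, these steps contribute to $E$ at most

$$\frac{64}{27}\sum_k\frac{q_k}{b_k^3}\le\frac{128}{27}\Big(A\epsilon+\sum_s\frac{\|\xi_s\|}{b_s}\Big)\le5(A\epsilon+X).$$

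In the other steps $\|\xi_k\|>q_k/w_k^2$, so $\eta_k\le\|\xi_k\|/w_k$. For $l\in\mathbb Z$, consider the $n_l$ such steps with $2^l<\|\xi_k\|\le2^{l+1}$. At the $m$th of them, $q_k\ge(m-1)2^l$, so $w_k^2\ge(m-1)/2$. Together with $w_k\ge A$, this gives $b_m\le2w_k$. These $n_l$ steps therefore contribute at most

$$2^{l+2}\Omega(n_l)\le8\int_{2^{l-1}}^{2^l}\Omega\big(\#\{k:\|\xi_k\|\ge s\}\big)\,ds.$$

Summing over $l$ and using (4), we get $E\le5A\epsilon+13X$.

It remains to bound $X$. By (14),

$$\|c_{k+1}-u\|\le A^2\|u\|b_k^{-2}+\sum_{s\le K}\|z_s-u\|\,b_{\max\{k,s\}}^{-2}.$$

The right side is nonincreasing in $k$. By (3), its norm (4) is at most

$$2A\|u\|+\sum_s\|z_s-u\|\big(\Omega(s)b_s^{-2}+2b_s^{-1}\big)\le2A\|u\|+4D.$$

Since $\xi_1=0$ and $\|\xi_k\|\le\|z_k-u\|+\|c_k-u\|$, we conclude that $X\le5D+2A\|u\|$. ∎

**Lemma V.5. (Bound for the unprojected points):**

$$\sum_kh_k^\top(z_k-u)+\sum_k\|z_{k+1}-z_k\|\le2000D+2A^2\Lambda U.$$

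*Proof:* Let $\mu_k:=\theta_{k+1}-\theta_k$ and $o_k:=\theta_k-h_k-\theta_{k+1}$. Both have norm at most $1$, because $\theta_k\in\bar{\mathcal B}(0,b_k)$. We have

$$h_k^\top(z_k-u)=-\mu_k^\top\xi_k+\mu_k^\top(u-c_k)+o_k^\top(u-z_k).$$

We bound the sums of these three terms and then the path length.

*First term.* From (7), $\delta_k:=w_{k+1}-w_k=-2\theta_k^\top\mu_k/b_k+\varsigma_k$, where

$$\varsigma_k=(b_{k+1}-b_k)\Big(1+\frac{\|\theta_{k+1}\|^2}{b_kb_{k+1}}\Big)-\frac{\|\mu_k\|^2}{b_k}\in\Big[-\frac1{b_k},\frac1{b_k}\Big].$$

Thus $|\delta_k|\le2.01$ and $w_k/w_{k+1}\le1.01$. A direct expansion gives

$$-\mu_k^\top\xi_k=\frac{q_k(\delta_k-\varsigma_k)}{w_k^2}=\frac{q_k}{w_k}-\frac{q_{k+1}}{w_{k+1}}+\frac{\|\xi_k\|}{w_{k+1}}+\frac{q_k\delta_k^2}{w_k^2w_{k+1}}-\frac{q_k\varsigma_k}{w_k^2}.$$

By (13), the last three terms are at most $2.1\eta_k$, $4.1\eta_k$ and $2\eta_k$. The sum over $k$ is therefore at most $A\epsilon+9E$.

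*Second term.* Summation by parts, (13) and (14) give

$$\sum_k\mu_k^\top(u-c_k)=\theta_{K+1}^\top(u-c_{K+1})+\sum_k\frac{\theta_{k+1}^\top\xi_k}{b_k^2}\le D+A\|u\|+4E.$$

*Third term.* Suppose $o_k\ne0$, and let $e:=\operatorname{sgn}(o_k)=\theta_{k+1}/b_k$. Then $e^\top\theta_k\ge b_k-1$, so $w_k\le A+2$ and

$$e^\top\xi_k\ge\frac{2q_k(1-1/A)}{(A+2)^2}\ge\frac{3q_k}{2A^2}.$$

In particular, $q_{k+1}\ge q_k\exp(A^{-2})$. Also $\|c_k\|\le q_k/A^2$ by (8), so

$$o_k^\top(u-z_k)\le\|o_k\|\big(U-q_k/(2A^2)\big).$$

This is at most $U$, and it is positive only while $q_k<2A^2U$. Because $q_1=A^2\epsilon$, there are at most $1+A^2\log(2U/\epsilon)\le A^2\Lambda$ such steps. The sum over $k$ is at most $A^2\Lambda U$.

*Path length.* Write $\xi_k=\alpha_k\theta_k/b_k$ with $\alpha_k:=2q_k/w_k^2=2w_k\eta_k$. The bounds $1\le q_{k+1}/q_k\le1+2/w_k^2$ and $|\delta_k|\le2.01$ imply $|\alpha_{k+1}-\alpha_k|\le5\alpha_k/w_k=10\eta_k$. In addition, $\|\theta_{k+1}/b_{k+1}-\theta_k/b_k\|\le1.01/b_k$. By (13),

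$$\|z_{k+1}-z_k\|\le10\eta_k+1.01\alpha_k/b_k+\|\xi_k\|/b_k^2\le15\eta_k.$$

The four bounds add up to at most $28E+D+2AU+A^2\Lambda U$. By Lemma V.4, this is at most $1821D+870AU+A^2\Lambda U$, which proves the claim. ∎

The quantity $D$ grows without limit as the points move away from $u$, whereas the gain (2) saturates. The shell penalty in (8) resolves this mismatch by truncating all distances at $U$.

**Proposition V.6. (Bound with truncated distances):** For $u\in\mathcal X$, let $n(s):=\#\{k\le K:\|y_k-u\|\ge s\}$. Then

$$\sum_k\zeta_k^\top(y_k-u)+5\sum_k\|y_{k+1}-y_k\|\le8A\int_0^U\!\!\sqrt{n(s)}\,ds+2AU\sqrt{\Lambda\,n(U/2)}+10A^2\Lambda U.$$

*Proof:* Let $d_k:=\|y_k-u\|$ and $d_k':=\min\{d_k,U\}$. We have $(z_k-y_k)^\top(y_k-u)\ge0$ and $\|\zeta_k+\lambda_k\operatorname{sgn}(y_k)\|\le2$, so

$$5h_k^\top(z_k-u)\ge\zeta_k^\top(y_k-u)+\lambda_k(\|y_k\|-\|u\|)+\|z_k-y_k\|.$$

Moreover, $D\le\|d\|_\Omega+A^{-1}\sum_k\|z_k-y_k\|$ and $\|y_{k+1}-y_k\|\le\|z_{k+1}-z_k\|$. Multiply Lemma V.5 by $5$ and note that $10^4=A/5$. The left side of the claim is then at most

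$$\frac A5\|d\|_\Omega+\sum_k\lambda_k(\|u\|-\|y_k\|)+10A^2\Lambda U.$$

Let $m_l$ be the number of visits to shell $l$. The values of $\lambda_k$ at these visits are $A/b_1,\dots,A/b_{m_l}$. We split the first two terms by shells, using the subadditivity of the norm.

If $R_l\ge4U$, each visit has $d_k\le5R_l/4$ and $\|u\|-\|y_k\|\le-R_l/4$. The shell contributes at most $\frac A5\cdot\frac{5R_l}4\Omega(m_l)-\frac{AR_l}4\Omega(m_l)=0$.

In all other shells $d_k\le5d_k'$, so together they contribute at most $A\|d'\|_\Omega$ to the first term.

At most three shells satisfy $U/2<R_l<4U$. Since $\|u\|-\|y_k\|\le d_k'$, each contributes at most $A\|d'\|_\Omega$ to the second term.

At most $\Lambda$ shells satisfy $R_l\le U/2$. They exist only if $U=\|u\|$, so all their visits have $d_k\ge U/2$. By (3) and the Cauchy–Schwarz inequality, they contribute at most $2AU\sum_l\sqrt{m_l}\le2AU\sqrt{\Lambda\,n(U/2)}$ to the second term.

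Finally, $\|d'\|_\Omega\le2\int_0^U\sqrt{n(s)}\,ds$ by (3) and (4). ∎

**Corollary V.7. (Bound on agent regret for arbitrary convex costs):** Let $n^i$ be the counting function of learner $i$, and define

$$\Psi^i:=\int_0^U\sqrt{n^i(s)}\,ds+U\sqrt{\Lambda\,n^i(U/2)}+\Lambda U.$$

Under (7)–(10), for every $j$ and $u\in\mathcal X$,

$$\mathcal R_T^j(u)\le\sum_{i=1}^N\Big[C_0H\tau\Psi^i-H\tau M^i-\frac12\sum_{t=1}^TJ_t(Y_t^i)\Big].\tag{15}$$

*Proof:* Insert Proposition V.6 into Proposition V.1. The coefficient of $H\tau M^i$ becomes $11-35\le-1$. ∎

## VI. Logarithmic and square-root agent regret

We now derive the main results from Corollary V.7. They hold simultaneously, for all horizons and comparators, along the same execution. The dynamics depends only on the tracker and on $H$, $\tau$ and $\epsilon$.

**Theorem VI.1. (Logarithmic agent regret under joint strong convexity):** Run (7)–(10) with a tracker of latency $\tau$. Suppose the costs are $(p,r,W)$-jointly strongly convex at $u\in\mathcal X$, for some $p>0$, $r\in(0,U]$ and $W\in\mathbb Z_{\ge1}$. Then every agent $j$ satisfies

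$$\mathcal R_T^j(u)\le CN(\tau+W)\left[\frac{H^2}p\left(\log\Big(1+\frac{p^2r^2T}{H^2(\tau+W)}\Big)+\frac{\Lambda U^2}{r^2}\right)+\Lambda HU\right].\tag{16}$$

*Proof:* Let $\tau':=\tau+W$ and $\tilde p:=p\tau/(8\tau')$, and let $\Xi\ge1$ be the factor multiplying $H^2/p$ inside the square brackets. We bound one summand of (15) and omit its index $i$.

With $T'$ as in Lemma V.2, let $K':=\lfloor T'/\tau\rfloor$, so that $K-K'\le2\tau'/\tau$. Let $a_1\ge\dots\ge a_{K'}$ be the numbers $\min\{\|y_k-u\|,r\}$, $k\le K'$, in decreasing order, and let $Q:=\sum_ka_k^2$. Multiplying Lemma V.2 by $\tau/(2\tau')$ gives

$$H\tau M+\frac12\sum_tJ_t(Y_t)\ge\tau\tilde pQ.\tag{17}$$

Let $n'(s):=\#\{k\le K':\|y_k-u\|\ge s\}$, so that $\sqrt{n(s)}\le\sqrt{n'(s)}+\sqrt{2\tau'/\tau}$. For the distances below $r$, split the next sum at $k_0:=H^2/(\tilde pr)^2$ and apply the Cauchy–Schwarz inequality to its tail:

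$$\int_0^r\sqrt{n'(s)}\,ds=\sum_ka_k\big(\sqrt k-\sqrt{k-1}\big)\le\sum_k\frac{a_k}{\sqrt k}\le\frac{2H}{\tilde p}+\sqrt{Q\big(1+\log(1+K'/k_0)\big)}.$$

Here $K'/k_0\le p^2r^2T/(H^2\tau')$. For the larger distances, $n'(s)\le Q/\min\{s,r\}^2$ gives

$$\int_r^U\sqrt{n'(s)}\,ds+U\sqrt{\Lambda\,n'(U/2)}\le\frac{3U}r\sqrt{\Lambda Q}.$$

Altogether, $\Psi\le2H/\tilde p+4\sqrt{Q\Xi}+4\Lambda U\tau'/\tau$. We combine this with (17) and with

$$4C_0H\sqrt{Q\Xi}-\tilde pQ\le4C_0^2H^2\Xi/\tilde p.$$

The summand is then at most $(2C_0+4C_0^2)H^2\Xi\,\tau/\tilde p+4C_0\Lambda HU\tau'$. Since $\tau/\tilde p=8\tau'/p$, summing over the agents proves (16). ∎

**Theorem VI.2. (Square-root agent regret without centrality):** Run (7)–(10) with a tracker of latency $\tau$. For every agent $j$ and every $u\in\mathcal X$,

$$\mathcal R_T^j(u)\le CNHU\big(\sqrt{\Lambda\tau T}+\Lambda\tau\big).\tag{18}$$

*Proof:* Drop the two nonpositive terms in (15). Since $n^i(s)\le T/\tau+1$, we have $\Psi^i\le2U\sqrt{\Lambda T/\tau}+3\Lambda U$. ∎

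The next result shows that both the logarithm and the term $U^2/r^2$ in (16) are necessary. Its use of distant agents to delay information follows [4].

**Theorem VI.3. (Matching lower bound):** Let $\mathcal X=\mathbb R^d$, $N\ge2$, $T\ge NB$, $0<r\le U$ and $0<pr\le H/8$. There is a $B$-jointly connected sequence of weight-balanced digraphs with the following property. For every deterministic algorithm and every agent $j$, there are $u\in\bar{\mathcal B}(0,U)$ and convex costs with $H$-bounded subgradients, each $p$-strongly convex on $\bar{\mathcal B}(u,r)$, such that

$$\mathcal R_T^j(u)\ge c\min\left\{NHU\sqrt{NBT},\ \frac{N^2BH^2}p\left(\log\Big(1+\frac{p^2r^2T}{H^2NB}\Big)+\frac{U^2}{r^2}\right)\right\}.\tag{19}$$

This holds even if the agents know all parameters, observe their entire local costs, and send messages of any size.

*Proof:* Let $\mathcal G_t$ be a fixed directed cycle with unit weights when $B$ divides $t$, and let it have no edges otherwise. Let $F$ be the set of agents whose messages need at least $\lfloor N/2\rfloor$ hops to reach $j$, so that $|F|\ge N/2$. Divide time into blocks of $\tau_0:=\lfloor N/2\rfloor B\in[NB/3,NB/2]$ rounds. There are $K_0\ge\lfloor2T/(NB)\rfloor\ge T/(NB)$ complete blocks. Nothing that the agents in $F$ observe during a block can affect the decisions of $j$ in that block.

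Fix a unit vector $e$ and independent uniform signs $\chi_k$. In block $k$ we use

$$f_t^i(x)=\varphi(x)+\tfrac H2\chi_k\,e^\top x\quad(i\in F),\qquad f_t^i(x)=\varphi(x)\quad(i\notin F).$$

The function $\varphi$, specified below, is nonnegative, convex and $3pr$-Lipschitz, and depends only on earlier signs. The subgradients thus have norm at most $H$, and the decisions of $j$ in block $k$ are independent of $\chi_k$.

Consider a group of $n$ blocks. Let $\varepsilon=1$ if their signs have negative sum, and $\varepsilon=-1$ otherwise. Suppose that $e^\top u$ equals $\varrho\varepsilon$ plus a term independent of these signs, where $\varrho>0$, and that $\varphi(u)\le\varphi_0$ in these blocks. A sum of $n$ signs has expected absolute value at least $\sqrt n/2$, by Khintchine's inequality. The expected regret in the group is therefore at least

$$N\tau_0\big(H\varrho\sqrt n/8-n\varphi_0\big).\tag{20}$$

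In all rounds after the last group we use $f_t^i(x)=p\phi_{2r}(\|x-u\|)$, which adds nonnegative regret. Let $T_1:=NBH^2U^2/(p^2r^4)$.

*First instance.* Take one group of $n=\min\{K_0,\lfloor n^*\rfloor\}$ blocks, where $n^*:=(HU/(8pr^2))^2\ge1$. Set $u=\varepsilon Ue$ and

$$\varphi(x)=p\phi_{2r}\big(\max\{0,|e^\top x|-U+r\}\big)+p\phi_{2r}\big(\|x-ee^\top x\|\big).$$

This function is $p$-strongly convex on each of the balls $\bar{\mathcal B}(\pm Ue,r)$, and $\varphi(u)=pr^2/2$. Since $n\le n^*$, expression (20) is at least $N\tau_0HU\sqrt n/16$. Also $n\ge\min\{T,T_1\}/(128NB)$. The expected regret is thus at least a constant times $NHU\sqrt{NB\min\{T,T_1\}}$. This gives (19) for $T\le T_1$. For $T>T_1$, it gives a constant times $N^2BH^2U^2/(pr^2)$.

*Second instance.* Suppose $T>T_1$, so that $K_0\ge n_0:=\lceil H^2/(pr)^2\rceil$. Use consecutive groups of $n_l=4^ln_0$ blocks, for $0\le l<L:=\lfloor\log_4(1+3K_0/n_0)\rfloor$. Let $\varepsilon_l$ be the sign associated with group $l$, and set

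$$\varrho_l=\frac H{32p\sqrt{n_l}},\qquad u_l=\sum_{m<l}\varrho_m\varepsilon_me,\qquad u=u_L.$$

In group $l$, take $\varphi(x)=p\phi_{2r}(\|x-u_l\|)$. We have $\|u-u_l\|\le2\varrho_l\le r$. Hence $\|u\|\le U$, the function $\varphi$ is $p$-strongly convex on $\bar{\mathcal B}(u,r)$, and $\varphi(u)\le2p\varrho_l^2$. By (20), each group contributes at least $N\tau_0H^2/(512p)$. Since $L\ge1$, we have $L\ge\frac12\log_4(1+p^2r^2T/(H^2NB))$.

The larger of the two expected regrets is at least their mean, and some realization of the signs attains at least the expectation. This proves (19). ∎

**Remark VI.4. (Dependence on the network and optimality):** Proposition V.3 gives the following network factors in the leading terms of (16), for $W\le\tau$, and of (18).

| Communication | Factor of $\log T$ | Factor of $\sqrt T$ |
|---|---|---|
| Bounds of [1] | $N^{7/2}B/\tilde\delta$ | at least $N^{7/2}B/\tilde\delta$ |
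| Laplacian tracker (6) | $N^3B/\tilde\delta$ | $N^2(B/\tilde\delta)^{1/2}$ |
| Flooding | $N^2B$ | $N^{3/2}B^{1/2}$ |
| Fixed graph | $N\rho^{-1/2}\log(2N)$ | $N\rho^{-1/4}\sqrt{\log(2N)}$ |

The last row has the orders obtained in [4] under global strong convexity of each cost for the first column, and on a bounded domain for both.

For comparators in $\bar{\mathcal B}(0,\epsilon)$, we have $U=\epsilon$ and $\Lambda=1$. Moreover, $HU\le H^2U^2/(pr^2)$ when $pr\le H$. With flooding and $W\le NB$, the smaller of (16) and (18) therefore matches (19) up to a universal constant, throughout the parameter range of Theorem VI.3. In this range, not knowing $p$, $r$, $W$ and $T$ costs only a constant factor. So does spreading the curvature over all agents and over $NB$ rounds. •

## VII. Application to distributed logistic regression

The diagnosis example of [1] uses costs of the form $f_t^i(x)=\log(1+\exp(-x^\top a_t^i))$, where $a_t^i$ is a feature vector multiplied by its label and $\|a_t^i\|\le H$. For $a_t^i\ne0$, such a cost has no minimizer and its Hessian has rank one. Neither main theorem of [1] covers it.

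Theorem VI.2 applies with no further assumption. Suppose in addition that the average of $a_t^ia_t^{i\top}$ over all agents and over each window of $W$ rounds is at least $\mu I$, for some $\mu>0$. Take $\epsilon=r=1/H$. Since

$$\nabla^2f_t^i(x)\succeq\tfrac14e^{-H\|x\|}a_t^ia_t^{i\top},$$

the costs are $(p,r,W)$-jointly strongly convex at every $u\in\mathbb R^d$, with $p=\frac\mu4e^{-H\|u\|-1}$. By Theorem VI.1, each agent has regret $O(\log T)$ against every fixed model $u$, for arbitrary labels. The agents need not know $\mu$, $W$ or $\|u\|$, and they neither store nor transmit matrices.

## VIII. Conclusions

We have shown that logarithmic agent regret over jointly connected digraphs requires curvature only in aggregate over agents and rounds, and only near the comparator. One dynamics achieves this without knowing the curvature, and it keeps square-root regret for all convex costs with bounded subgradients. With flooding, its regret is minimax optimal for comparators in a given ball and windows of up to $NB$ rounds. We have not determined the optimal dependence on longer windows, and our logarithmic bound for the Laplacian tracker exceeds the lower bound by a factor of order $N/\tilde\delta$. Removing the prior bounds on $H$ and $\tau$, and reducing the constants to a practical size, are also left for future work.
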